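\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\IA}{\ensuremath{\mathsf{IA}}}
\newcommand{\RA}{\ensuremath{\mathsf{RA}}}
\newcommand{\mc}{\mathsf{mc}}
\newcommand{\vol}{\mathsf{vol}}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\Pr}{\mathsf{Pr}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\res}[1]{\langle #1\rangle}

\title{Approximate Counting in SMT by Measuring Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model counting in SMT asks for the number, or the volume, of the solutions of a
formula. Chistikov, Dimitrova, and Majumdar showed that, for existential
formulas over bounded domains, this quantity can be approximated in randomized
polynomial time with a satisfiability oracle. The error is multiplicative for
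integer arithmetic; for linear real arithmetic it is additive, relative to the
volume of the bounding box.

We give short, self-contained proofs of both theorems. In the integer case we
place the models on a circle, multiply them by a random odd number, and measure
the gap into which a random point falls. The circumference divided by this gap
has expectation exactly equal to the model count, and a harmonic sum bounds its
variance, so it suffices to take an average. The proof needs no pairwise
independence, no search for the right hash length, and no amplification of a
coarse estimate. In the real case it suffices to average membership tests at
random grid points.

\medskip\noindent
\textbf{Keywords:} \#SMT, model counting, volume computation, unbiased
estimators, approximation algorithms
\end{abstract}

\section{Introduction}

An SMT solver decides whether a formula has a model. Quantitative questions,
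such as the probability that a program accepts, require knowing how many models
there are. Chistikov, Dimitrova, and Majumdar~\cite{CDM} reduced the approximate
form of the second task to the first. Their two main theorems concern
existential formulas over bounded domains. For integer arithmetic, linear or
not, they approximate the number of models within a factor of $1+\eps$. For
linear real arithmetic, they approximate the volume of the set of models within
$\gamma$ times the volume of the bounding box. Both algorithms run in randomized
polynomial time with an oracle for satisfiability.

This paper proves the two theorems by simpler means. Each of our algorithms
draws independent samples of one random variable and returns their mean. Each
analysis consists of one elementary lemma and Chebyshev's inequality.

\subsubsection*{Techniques}

Suppose $s\ge1$ points are marked on a circle of circumference $N$, cutting it
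into $s$ gaps. Choose a uniformly random location, and let $G$ be the length of
the gap that contains it. A gap of length $g$ is hit with probability $g/N$, so
it contributes exactly $1$ to the expectation of $N/G$. Therefore
\[
\E[N/G]=s,
\]
however the points are arranged. Very short gaps can make the variance large.
But if $N=2^n$ and the points are integers, then multiplying them by a random
odd number brings the second moment down to at most $2ns^2$. When the points are
the models of a formula, a solver finds $G$ by binary search.

For real arithmetic, the only issue is that an algorithm has to sample from a
grid. The set of models is a union of at most exponentially many convex sets,
and a convex set meets a line in an interval. Passing to the grid one coordinate
at a time then shows that polynomially many bits of precision are enough.

\subsubsection*{Counting with an oracle}

Approximate counting with an NP oracle goes back to Sipser~\cite{Sipser} and
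Stockmeyer~\cite{Stockmeyer}; see also~\cite{JVV}. The shortest earlier proof we
know is the one in Trevisan's notes~\cite{Trevisan}, on which~\cite{CDM} builds.
It takes a pairwise independent hash family, shows that a hash value is likely
to be attained when the hash is too short and unlikely when it is too long, and
searches for the length at which the answer changes. This gives a constant
factor, which is reduced to $1+\eps$ by counting the models of many copies of
the formula and extracting a root. In \IA, the formula is also supplemented with
a binary encoding of its variables and with parity constraints.

Other proofs replace the last step by enumerating a hash cell~\cite{CMV} or
finding many of the smallest hash values~\cite{PVBM}. The binary encoding can be
avoided with word-level hash functions~\cite{CMMV,SM}. These arguments still use
pairwise independence and two tail bounds at a scale that depends on the unknown
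count. In our proof the correct answer is the expectation of the sample, so
there is no scale to locate and no coarse estimate to improve.

For real arithmetic, the proof in~\cite{CDM} extends a discretization result of
Dyer and Frieze~\cite{DF} to projections of polyhedra and then runs the integer
algorithm. Ours uses neither of these.

\subsubsection*{Related work}

The ingredients of our proofs have been used elsewhere. The identity
$\E[N/G]=s$ is an instance of inverse-probability weighting~\cite{HT} and a form
of Kac's recurrence formula~\cite{Kac}. Arc lengths are used to estimate the
size of peer-to-peer rings, whose nodes lie at random positions~\cite{KLSY}.
Hashing by an odd multiplier modulo $2^n$ is due to Dietzfelbinger
et~al.~\cite{DHKP}. Closest to our analysis is that of Thorup~\cite{Thorup}, who
studies the intervals between keys hashed in this way, together with a random
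threshold, in order to detect a nonzero sum. The distributional
fact~\eqref{eq:odd} below appears in his proof. We are not aware of an earlier
use of the reciprocal gap for counting with an oracle.

Our grid lemma is not new. It is the line-by-line argument of
Davenport~\cite{Davenport}, and Koiran~\cite{Koiran} used a bound of this kind
for Monte Carlo volume estimation with finite precision. Monte Carlo sampling is
also discussed in~\cite{CDM}, as an alternative that fails to give small
\emph{relative} error for sets of tiny volume. That obstacle is absent from the
additive guarantee of the theorem. We prove both lemmas in full.

\subsubsection*{Contributions}

\begin{enumerate}
\item We prove the theorem for bounded integer arithmetic
(Theorem~\ref{th:int}) from an unbiased estimator (Lemma~\ref{l:gap}). Every
query has size linear in the input formula, independently of $\eps$.
\item We prove the theorem for bounded linear real arithmetic
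(Theorem~\ref{th:real}) by direct sampling. The algorithm makes
$\lceil4/\gamma^2\rceil$ queries, none of which involves integer variables.
\end{enumerate}
The algorithm for Theorem~\ref{th:int} makes more queries than the
$O(|\varphi|/\eps)$ announced in the introduction of~\cite{CDM}. A short
appendix, which the two theorems do not depend on, recovers that bound too.

\section{The \#SMT Problem}
\label{s:problem}

We use the setting of~\cite{CDM}. The input is a formula
\[
\varphi(x)=\exists y.\,\Phi(x,y),\qquad x=(x_1,\dots,x_k),
\]
where $\Phi$ is a Boolean combination of equations and inequalities and $y$ is a
possibly empty tuple of variables. Every variable ranges over an interval, and
the interval of $x_i$ is a bounded one, $[l_i,h_i]$. A \emph{model} is a value
of $x$ in this box that makes $\varphi$ true. The size $|\varphi|$ includes the
bounds; numbers are written in binary, and a variable counts as one symbol. An
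oracle for a theory tells in one step whether a formula of the theory has a
model.

\paragraph{Integer arithmetic.}
In \IA\ the variables are integers and the atoms compare polynomials with
integer coefficients. The \emph{model count} $\mc(\varphi)$ is the number of
models.

\begin{theorem}[{\cite[Theorem~1]{CDM}}]
\label{th:int}
There is a randomized algorithm with an oracle for \IA\ that, given a formula
$\varphi$ of \IA\ and a rational $\eps>0$, runs in time polynomial in the input
length and $1/\eps$ and outputs a number $V$ with
\[
\Pr\bigl[(1+\eps)^{-1}\mc(\varphi)\le V\le(1+\eps)\,\mc(\varphi)\bigr]\ge 3/4 .
\]
\end{theorem}

\paragraph{Linear real arithmetic.}
In \RA\ the variables are real, the atoms compare affine functions, and all
constants are rational. Now $\mc(\varphi)$ is the Lebesgue measure of the set of
models. Let $U=\prod_i(h_i-l_i)$ be the volume of the box.

\begin{theorem}[{\cite[Theorem~2]{CDM}}]
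\label{th:real}
There is a randomized algorithm with an oracle for \RA\ that, given a formula
$\varphi$ of \RA\ and a rational $\gamma>0$, runs in time polynomial in the
input length and $1/\gamma$ and outputs a number $V$ with
\[
\Pr\bigl[\,|V-\mc(\varphi)|\le\gamma U\,\bigr]\ge 3/4 .
\]
\end{theorem}

\noindent
The statement in~\cite{CDM} allows an oracle for the combination of \IA\ and
\RA, so it follows from this one. As usual, the median of $O(\log(1/\alpha))$
runs lowers the error probability in either theorem to $\alpha$.

\section{Proofs}
\label{s:proofs}

\subsection{Discrete model counting}

Let $N=2^n$ with $n\ge1$, and let $S\subseteq\{0,\dots,N-1\}$ have $s\ge1$
elements. Choose $a$ and $b$ independently and uniformly from
$\{0,\dots,N-1\}$, with $a$ restricted to odd values. Define
\[
G=\min\{\,v-u \;:\; u,v\in aS+N\Z,\ \ u\le b<v\,\},
\qquad Y=N/G .
\]

\begin{lemma}
\label{l:gap}
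$\E[Y]=s$ and $\E[Y^2]\le 2ns^2$.
\end{lemma}

\begin{proof}
Fix $a$. Since $a$ is odd, $aS$ consists of $s$ distinct points of the circle
$\Z/N\Z$. They cut the circle into $s$ half-open gaps, of lengths
$g_1,\dots,g_s$, and $G$ is the length of the gap containing $b$. The $i$th gap
contains $b$ with probability $g_i/N$. Hence
\[
\E_b[Y]=\sum_{i=1}^s\frac{g_i}{N}\cdot\frac{N}{g_i}=s,
\qquad
\E_b[Y^2]=\sum_{i=1}^s\frac{g_i}{N}\cdot\frac{N^2}{g_i^2}
         =N\sum_{i=1}^s\frac1{g_i}.
\]
This proves the first claim.

Write $\res d$ for the residue of $d$ modulo $N$, taken in $\{1,\dots,N\}$. Each
gap runs from $ap$ to $ap'$ for some $p,p'\in S$ and has length
$\res{a(p'-p)}$. Different gaps give different ordered pairs $(p,p')$, and there
are $s^2$ pairs in all. So the second claim follows once we show that
$\E_a[1/\res{ad}]\le 2n/N$ for every integer $d$ with $|d|<N$.

For $d=0$ the expectation is $1/N$. Otherwise $d=2^jd'$ with $d'$ odd and $j<n$.
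Then $ad'$ is a uniformly random odd residue modulo $N$, and hence also modulo
$N/2^j$. In other words,
\begin{equation}
\label{eq:odd}
\res{ad}=2^j\,i,\quad\text{with $i$ uniform among the $N/2^{j+1}$ odd numbers in
$[1,N/2^j)$.}
\end{equation}
Consequently
\[
\E_a\Bigl[\frac1{\res{ad}}\Bigr]
\le\frac{2^{j+1}}{N}\sum_{i=1}^{N-1}\frac1{2^j\,i}
=\frac2N\sum_{i=1}^{2^n-1}\frac1i
\le\frac{2n}{N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:int}]
If the oracle reports that $\varphi$ has no model, output $0$. Otherwise put
$w_i=h_i-l_i+1$ and number the points of the box by the linear term
\[
c(x)=(x_1-l_1)+w_1\bigl((x_2-l_2)+w_2(\cdots)\bigr).
\]
This is a bijection onto $\{0,\dots,w_1\cdots w_k-1\}$. Take the least $n\ge1$
with $N=2^n\ge w_1\cdots w_k$, so $n=O(|\varphi|)$. Let $S$ be the image of the
set of models under $c$, so $s=\mc(\varphi)$.

To sample $Y$, choose $a$ and $b$. For $1\le t\le N$, we have $G\le t$ exactly
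when the formula
\begin{equation}
\label{eq:query}
\varphi(x)\ \wedge\ \varphi(x')\ \wedge\ (u\le b<v\le u+t)
\end{equation}
has a model, where $u$ and $v$ abbreviate the terms $a\,c(x)-Nz$ and
$a\,c(x')-Nz'$. The two copies of $\varphi$ use disjoint variables, so their
quantifiers can be moved to the front. The new integer variables $z,z'$ can be
confined to $[-N,N]$, because $-N<u,v<2N$ and $a\,c(\cdot)$ lies in
$[0,(N-1)^2]$. Thus~\eqref{eq:query} is a formula of \IA\ of size
$O(|\varphi|)$. Since $1\le G\le N$, binary search finds $G$ with $n$ queries.

Let $\delta=\eps/(1+\eps)$, and output the mean $V$ of
$r=\lceil 8n/\delta^2\rceil$ independent samples of $Y$. This takes polynomial
time and $nr$ queries. By Lemma~\ref{l:gap} and Chebyshev's inequality,
\[
\Pr\bigl[\,|V-s|>\delta s\,\bigr]\le\frac{2ns^2}{r\,\delta^2s^2}\le\frac14 .
\]
It remains to note that $1-\delta=(1+\eps)^{-1}$ and $1+\delta\le1+\eps$.
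\end{proof}

\subsection{Continuous model counting}

For an integer $K\ge1$, let $\Gamma=\{0,1/K,\dots,(K-1)/K\}$.

\begin{lemma}
\label{l:grid}
Let $A\subseteq[0,1]^k$ be a Borel set that is a union of at most $L$ convex
sets. If $X'$ is uniform on $\Gamma^k$, then
$\bigl|\Pr[X'\in A]-\vol(A)\bigr|\le kL/K$.
\end{lemma}

\begin{proof}
A subinterval of $[0,1]$ of length $\lambda$ contains between $K\lambda-1$ and
$K\lambda+1$ points of $\Gamma$. So the uniform distributions on $[0,1]$ and on
$\Gamma$ give it probabilities that differ by at most $1/K$.

Let $X$ be uniform on $[0,1]^k$ and independent of $X'$, and put
\[
P_j=\Pr\bigl[(X'_1,\dots,X'_j,X_{j+1},\dots,X_k)\in A\bigr].
\]
Then $P_0=\vol(A)$ and $P_k=\Pr[X'\in A]$. To compare $P_{j-1}$ with $P_j$,
condition on all coordinates but the $j$th. The values of the $j$th coordinate
that lead into $A$ form a union of at most $L$ intervals, which we may take to
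be disjoint by merging those that meet. Hence $|P_j-P_{j-1}|\le L/K$. Now sum
over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:real}]
Substitute $l_i+(h_i-l_i)\,\xi_i$ for $x_i$, and let $A$ be the set of
$\xi\in[0,1]^k$ that satisfy the resulting formula. Then
$\mc(\varphi)=U\cdot\vol(A)$.

If $\Phi$ has $m$ atoms, its truth value depends only on the signs of $m$ affine
functions of $(\xi,y)$. Each of the $3^m$ sign patterns cuts out of the domain
an intersection of finitely many open or closed half-spaces. Such a set is
convex and is a countable union of compact sets, and projection preserves both
properties. So $A$ is a Borel set and a union of at most $3^m$ convex sets.

Let $K\ge1$ be the least power of two with $K\ge2k3^m/\gamma$. By
Lemma~\ref{l:grid}, the probability $P=\Pr[X'\in A]$ is within $\gamma/2$ of
$\vol(A)$. Draw $r=\lceil4/\gamma^2\rceil$ independent points of $\Gamma^k$.
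Their coordinates have polynomially many bits, namely $\log_2K$, and one \RA\
query decides whether a given point lies in $A$. Let $F$ be the fraction of the
points that do. Then $F$ has mean $P$ and variance at most $1/(4r)$, so
Chebyshev's inequality gives
\[
\Pr\bigl[\,|F-P|>\gamma/2\,\bigr]\le\frac1{r\gamma^2}\le\frac14 .
\]
Output $V=UF$.
\end{proof}

\section{A Worked Example}

Consider the formula $\varphi(x)=\exists y\in[1,10].\ 2x+y\le7$ with
$x\in[0,15]$. Over the integers its set of models is $S=\{0,1,2,3\}$, and
$N=16$. The table lists the gaps for every multiplier; the multipliers $a$ and
$16-a$ give mirror images.

\begin{center}
\begin{tabular}{cccc}
$a$ & gap lengths & $\E_b[Y]$ & $\E_b[Y^2]$, rounded\\\hline
$1,\,15$ & $1,1,1,13$ & $4$ & $49.2$\\
$3,\,13$ & $3,3,3,7$  & $4$ & $18.3$\\
$5,\,11$ & $1,5,5,5$  & $4$ & $25.6$\\
$7,\,9$  & $2,2,5,7$  & $4$ & $21.5$
\end{tabular}
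\end{center}

\noindent
For instance, if $a=3$ and $b=7$, then the marked points are $0,3,6,9$, the
point $b$ lies in the gap $[6,9)$, and the sample is $16/3$. Every row has the
right mean, so the multiplier matters only for the variance. If the same four
models lay on a circle of length $N=2^n$, the choice $a=1$ would have second
moment above $3N$, whereas the average over $a$ is at most $32n$.

Over the reals the set of models is $[0,3]$, so $U=15$ and $A=[0,1/5]$. For
$\gamma=1/10$ the algorithm takes $K=64$. Thirteen grid points lie in $A$, and
the output is the mean of $400$ samples with expectation
$15\cdot13/64\approx3.05$.

\section{Concluding Remarks}

The proof of Theorem~\ref{th:int} uses the oracle only to ask whether two
elements of $S$ satisfy a few linear constraints. If $S$ is the set of witnesses
of an NP relation, read as $n$-bit integers, this is an NP question. The same
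argument therefore proves the classical theorem that every \#P function can be
approximated within a factor of $1+\eps$ in randomized polynomial time with an
NP oracle~\cite{Stockmeyer,JVV}. The application to probabilistic programs
in~\cite{CDM} calls the two counting algorithms as subroutines, and ours can
take their place.

\subsubsection*{Further directions}

\paragraph{Number of queries.}
The gain here is in the proof. For $\eps\le1$, our integer algorithm makes
$O(n^2/\eps^2)$ queries, while tuned hashing algorithms need a number that is
only logarithmic in $n$~\cite{SM}. It would be interesting to know whether an
unbiased estimator as simple as $N/G$ can match them.

\paragraph{Solvers.}
The queries~\eqref{eq:query} contain no parity constraints, but they do contain
$n$-bit coefficients. We have not tested how solvers cope with them.

\appendix
\section{Appendix: Fewer queries}

The introduction of~\cite{CDM} states a bound of $O(|\varphi|/\eps)$ queries of
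size $O(|\varphi|^2/\eps^2)$ for integer arithmetic. The gap estimator achieves
this as well, with smaller queries, if it is combined with Stockmeyer's device
of taking copies of the formula.

\begin{proposition}
For $0<\eps\le1$, the guarantee of Theorem~\ref{th:int} can be met with
$O(|\varphi|/\eps)$ queries, each of size $O(|\varphi|/\eps)$.
\end{proposition}

\begin{proof}
As before, one query disposes of formulas without models. We first show, in the
notation of Lemma~\ref{l:gap}, that $32$ samples determine $s$ up to a constant
factor. Put $\tau=N/(4s)$. By~\eqref{eq:odd}, we have
$\Pr[\res{ad}\le\tau]\le2\tau/N$ for $0<|d|<N$; for $d=0$ this probability is
zero. Each gap contributes $1$ to $\E_b[Y]$, and $Y\ge4s$ means $G\le\tau$, so
\[
\E\bigl[Y\cdot\mathbf 1_{Y\ge4s}\bigr]
=\E_a\bigl[\#\{i:g_i\le\tau\}\bigr]\le s^2\cdot\frac{2\tau}{N}=\frac s2 .
\]
It follows that $s=\E[Y]\le s/4+4s\,\Pr[Y\ge s/4]+s/2$, that is,
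$\Pr[Y\ge s/4]\ge1/16$. Let $Z$ be the largest of $32$ independent samples. Then
$\Pr[Z<s/4]\le e^{-2}<3/16$, and Markov's inequality gives
$\Pr[Z>2^9s]\le32/2^9=1/16$. So $Z$ is within a factor of $2^9$ of $s$ with
probability at least $3/4$.

Apply this to the conjunction of $q=\lceil18/\eps\rceil$ copies of $\varphi$ on
disjoint variables. This formula has size $O(q|\varphi|)$ and $\mc(\varphi)^q$
models, so computing $Z$ takes $O(q|\varphi|)$ queries of size $O(q|\varphi|)$.
With probability at least $3/4$, the number $R=Z^{1/q}$ is within a factor of
$2^{9/q}\le2^{\eps/2}$ of $\mc(\varphi)$. Output a rational number in
$[R,R+\eps/4]$, found by bisection. As $R\ge1$, this costs a further factor of
at most $1+\eps/4\le2^{\eps/2}$, and the total is at most $2^\eps\le1+\eps$.
\end{proof}

\end{document}
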